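\documentclass[conference,10pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\title{Three-Wise Independent Additive Local Noise Approaches the Central-DP Cost for Bounded Losses, but Four-Wise Independent Noise Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathegama, Avasarala, Cadambe and Ziani showed that $n$ users who add suitably dependent noise to their real-valued data can release a sum under pure differential privacy at essentially the cost of a trusted curator. We determine how far this extends, in the same additive model, when every $k$ of the noise variables must be independent.

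For every nontrivial bounded loss, the optimal excess over the central cost is asymptotic to $\Gamma/n^2$ for $k=2$ and to $\Gamma/n$ for $k=3$, where $\Gamma$ is the supremum of the loss minus the central cost. For $k\ge4$ the excess stays bounded away from zero. The best probability of meeting a fixed error tolerance is $\Theta(k^{-1/2})$. For the loss $|x|^p$ and $k\ge2$, the central cost is approached as $n\to\infty$ exactly when $k\le3$ and $p<1$. We find the order of the optimal cost for all $k$ and $p$, up to a logarithmic factor when $p=1$ and $k\in\{2,3\}$. The lower bounds assume neither finite moments nor identical marginals.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ users has a value $x_i\in\R$ and reports $x_i+Z_i$ to an untrusted server. The noise $Z=(Z_1,\dots,Z_n)$ is drawn in advance, independently of the data. The server adds the reports, so its error is
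\[
S=Z_1+\dots+Z_n,
\]
and it pays $\E L(S)$ for a loss function $L$. The whole vector of reports must be $\varepsilon$-differentially private ($\varepsilon$-DP) \cite{dmns}.

With independent noise, the error is of order at least $\sqrt n$. A trusted curator instead perturbs the sum once, at an optimal cost $C^*(L)$ that does not depend on $n$ \cite{gv}. Pathegama, Avasarala, Cadambe and Ziani \cite{pacz} proved that dependent local noise comes arbitrarily close to $C^*(L)$. They concluded that independence is responsible for the gap between the two models.

There is a standard scale between these two extremes.

\begin{definition}
The vector $Z$ is \emph{$k$-wise independent} if any $k$ of its coordinates are mutually independent. For $1\le k\le n$, let $C_{n,k}(L)$ be the infimum of $\E L(S)$ over all $k$-wise independent $\varepsilon$-DP noise vectors.
\end{definition}

Under this constraint, any $k$ reports are distributed exactly as in a mechanism with independent noise, and any $k-1$ users learn nothing about another user's noise by pooling their own. The theorem of \cite{pacz} says that $C_{n,1}=C^*$, while $k=n$ is the usual additive local model.

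\emph{For which $k$, and for which losses, does the central cost remain within reach?}

For quadratic loss, variances add as soon as $k=2$, and the entire gain disappears. One might infer that negative covariance is what closes the gap. For other losses this is false. We construct three-wise independent noise whose sum equals nearly optimal central noise, except with probability $(1+o(1))/n$. With pairwise independent noise the exceptional probability is $(1+o(1))/n^2$. Both rates are optimal, including the leading constant. At $k=4$, an error of order $\sqrt n$ returns with constant probability, whatever the marginals are.

The exceptional errors are large, so the growth of the loss also matters. For $L(x)=|x|^p$ and $k\in\{2,3\}$, the optimal cost tends to $C^*$ if $p<1$ and is $\Theta(n^{p-1})$ if $1<p\le2$. The optimal expected absolute error is $O(\log n)$ for $k=3$ and $\Theta(\sqrt n)$ for $k=4$.

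\subsection{Related work}

The $\sqrt n$ lower bounds for local summation \cite{bno,css} assume that users have independent coins. Correlated Gaussian schemes \cite{sbr,allouah,vithana} avoid them through negative covariances. They have no analogue here, since jointly Gaussian noise that is pairwise independent is fully independent. Other work restricts whom each user trusts \cite{gkmw}, or how much randomness and communication is available \cite{cky}. We know of no earlier study of private summation with noise of bounded independence.

The masks of secure aggregation \cite{bonawitz} are $(n-1)$-wise independent and cancel in a finite group. Our constructions start from such masks. Over $\R$ they leave a carry, which we must remove without creating dependence among few users.

For sums of \emph{fair signs}, the contrast between three-wise and four-wise independence is classical, as is the reduction to a moment problem for the sum \cite{berger,bgp,ps}. The scale $k^{-1/2}$ is known from work on fooling halfspaces \cite{dgjsv,dkn}. Our problem differs on both sides. The constructions need a joint density that is stable under every small coordinate shift. The lower bounds must cover marginals that depend on $n$ and have arbitrary tails. This freedom changes the answer: pairwise independent fair signs fail to cancel with probability at least $1/n$, whereas the optimum here is $n^{-2}$. For large $k$ we use a product estimate of Gopalan, Kane and Meka \cite{gkm} (see also \cite{gy}), together with the Fourier methods of Esseen \cite{esseen} and Hal\'asz \cite{halasz}.

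\section{Preliminaries}

\subsection{Notation}

We write $\E[X;A]=\E[X\one_A]$, $x^\pm=\max(\pm x,0)$ and $L_p(x)=|x|^p$. Implied constants may depend on the privacy parameters, the sensitivity and the loss, but never on $n$ or $k$.

\subsection{Differential privacy}

Fix $\varepsilon,\Delta>0$. As in \cite{pacz}, two data vectors are neighbors if they differ in one coordinate, by at most $\Delta$. Privacy of the reports is then a property of the noise.

\begin{definition}
A random vector with law $P$ is \emph{$\varepsilon$-DP} if
$P(A)\le e^\varepsilon P(A+t\mathbf e_i)$
for every Borel set $A$, every coordinate vector $\mathbf e_i$ and every $|t|\le\Delta$.
\end{definition}

If $Z$ is $\varepsilon$-DP, then so are $S$ and each $Z_i$. Averaging the one-dimensional inequality over $t\in[-\Delta,\Delta]$ shows that these variables have densities bounded by
\begin{equation}\label{eq:h}
h=e^\varepsilon/(2\Delta).
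\end{equation}

\subsection{Cost function}

We use the losses of \cite{pacz}: $L$ is even, nondecreasing on $[0,\infty)$, and at most $\exp(o(|x|))$ at infinity. We normalize $L(0)=0$. The central cost $C^*=C^*(L)$ is the infimum of $\E L(N)$ over real $\varepsilon$-DP variables $N$. Since $S$ is $\varepsilon$-DP,
\[
C^*\le C_{n,1}\le C_{n,2}\le\dots\le C_{n,n}.
\]
We use the following fact from \cite[Appendix B]{pacz}, which rests on the staircase mechanism of \cite{gv}.

\smallskip\noindent\textbf{(F)} For every $\eta>0$ there are $\varepsilon_0<\varepsilon$ and a real $\varepsilon_0$-DP variable $N$ with $\E L(N)\le C^*+\eta$.
\smallskip

\begin{remark}
Our lower bounds also hold for the worst-case cost over $x\in\R^n$ of any other estimator based on $x+Z$. Its error has the form $S+c(x+Z)$ for some function $c$. Take $x$ uniform on a growing cube. The total variation distance between $(Z,x+Z)$ and the independent pair $(Z,x)$ tends to zero. For bounded $L$, the worst-case cost is therefore at least $\inf_{c\in\R}\E L(S+c)\ge C_{n,k}(L)$. For $L_p$, apply this to $\min(L_p,K)$ and let $K\to\infty$: near-minimizing shifts stay bounded, so Fatou's lemma applies. This argument needs unbounded data. If the range is known, the server can use modular arithmetic.
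\end{remark}

The next lemma says that mass far from the origin is paid for on top of the central cost. Its proof is in Appendix~\ref{app:tail}.

\begin{lemma}[Cost of a distant tail]\label{lem:tail}
Suppose $\sup L>C^*$. For all sufficiently large $t$, every real $\varepsilon$-DP variable $S$ satisfies
\[
\E L(S)-C^*\ge \E[L(S)-C^*;|S|>t]-e^{-\varepsilon t/(4\Delta)}.
\]
\end{lemma}

\section{The main results}

A bounded loss has $\sup L>C^*$ unless it is constant on $(0,\infty)$. We exclude that trivial case.

\begin{theorem}[Bounded losses]\label{thm:bounded}
Let $L$ be bounded, with $\Gamma:=\sup L-C^*>0$. As $n\to\infty$,
\begin{align}
C_{n,2}(L)-C^*&=(1+o(1))\,\Gamma/n^2,\label{eq:k2}\\
C_{n,3}(L)-C^*&=(1+o(1))\,\Gamma/n,\label{eq:k3}\\
C_{n,4}(L)-C^*&\ge(c_0-o(1))\,\Gamma,\label{eq:k4}
\end{align}
where $c_0>0$ is an absolute constant. Moreover, if $L(x)=\one\{|x|>t_0\}$ for a fixed $t_0>0$, then uniformly over $1\le k\le n$,
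\begin{equation}\label{eq:allk}
1-C_{n,k}(L)=\Theta(k^{-1/2}).
\end{equation}
\end{theorem}

\begin{theorem}[Growing losses]\label{thm:power}
For $k\in\{2,3\}$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $L(x)=O(|x|^p)$ at infinity for some $0<p<1$, then $C_{n,k}(L)\to C^*(L)$.
\item[(b)] $2C^*(L_1)-o(1)\le C_{n,k}(L_1)\le O(\log n)$.
\item[(c)] $C_{n,k}(L_p)=\Theta(n^{p-1})$ for $1<p\le2$.
\item[(d)] $C_{n,k}(L_p)=\Theta(n^{p/2})$ for $p\ge2$.
\end{enumerate}
For $4\le k\le n$, we have $C_{n,k}(L_p)=\Theta(n^{p/2})$ for every $p>0$.
\end{theorem}

We prove the lower bounds first and then give the constructions.

\subsection{Lower bounds}

The next two lemmas concern any $k$-wise independent real variables $Z_1,\dots,Z_n$ whose densities are bounded by some $h$. By \eqref{eq:h}, they apply to private noise.

\begin{lemma}[Small $k$]\label{lem:small}
Let $\beta=\Pr(|S|>t)$.
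\begin{enumerate}
\item[(a)] If $k\in\{2,3\}$, $n\to\infty$ and $ht=o(\sqrt n)$, then $\beta\ge(1-o(1))n^{k-4}$, uniformly over the law of $Z$.
\item[(b)] There is an absolute $c_0>0$ such that $\beta\ge c_0$ whenever $k\ge4$ and $ht\le c_0\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $h=1$, and consider a sequence of instances with $t/\sqrt n\to0$. For (a), we may assume $\beta\le n^{k-4}$. For (b), we take $k=4$, assume $\beta\to0$, and derive a contradiction.

\emph{Step 1: choosing a scale.}
Let $X_i$ be $Z_i$ minus a median. Fix $0<\kappa\le1/100$. Put $q=1$ if $k=2$, and $q=2$ otherwise. By continuity, there is $\tau>0$ with
\[
\sum_i\E\min(|X_i|/\tau,1)^q=\kappa .
\]
Since $\Pr(|X_i|\ge1/4)\ge1/2$, we have $\tau\ge n^{1/q}/4$. Divide all variables, and $t$, by $\tau$. In the new units, $t=o(n^{-1/2})$ if $k=2$, and $t=o(1)$ otherwise.

Let $Y_i$ be $X_i$ clipped to $[-1,1]$, and set
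\[
\bar Y_i=Y_i-\E Y_i,\quad G=\sum_i\bar Y_i,\quad v=\E G^2\le\kappa .
\]
There is a constant $s$ with $S=\sum_i(X_i-\E Y_i)-s$. In particular, $S=G-s$ when nothing is clipped.

\emph{Step 2: clipping changes little.}
Let $E_i=\{|X_i|>1\}$ and $\lambda=\sum_i\Pr(E_i)\le\kappa$. With probability at least $1-17\kappa$, nothing is clipped and $|G|\le1/4$. Since $\beta\to0$, eventually $|s|\le1/4+t$.

Let $F_i$ be the event that no $j\ne i$ is clipped and $|G-\bar Y_i|\le1/4$. Given $E_i$, the other variables are $(k-1)$-wise independent with unchanged marginals. Hence
\[
\Pr(F_i^c\mid E_i)\le17\kappa .
\]
For $k\ge3$ this follows from Chebyshev's inequality. For $k=2$ it follows from Markov's inequality and $\sum_j\E|\bar Y_j|\le2\kappa$.

On $E_i\cap F_i$ we have $|S|\ge\frac12-\sqrt\kappa-t$, which eventually exceeds $t$. These events are disjoint, so $(1-17\kappa)\lambda\le\beta$. The event $B=\{|G-s|>t\}$ lies in $\{|S|>t\}\cup\bigcup_i(E_i\setminus F_i)$. Therefore
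\begin{equation}\label{eq:b}
b:=\Pr(B)\le\beta+17\kappa\lambda\le\frac{\beta}{1-17\kappa}.
\end{equation}
From $\E G=0$ and $|\E[G;B]|\le\sqrt{bv}$ we get $|s|\le t+\sqrt{bv}/(1-b)$. Thus eventually
\begin{equation}\label{eq:u}
|G|\le u:=2t+2\sqrt b=o(1)\quad\text{outside }B.
\end{equation}

\emph{Step 3: $k=3$ and $k=4$.}
Each $Y_i$ has median zero, so $(\E Y_i)^2\le\frac12\E Y_i^2$ and $v\ge\kappa/2$. By \eqref{eq:u},
\begin{equation}\label{eq:pz}
v-u^2\le\E[G^2;B]\le\sqrt{b\,\E G^4}.
\end{equation}
Let $K=\sum_i\E\bar Y_i^4\le4v$. If $k=4$, then $\E G^4\le K+3v^2$, and \eqref{eq:pz} contradicts $b\to0$. This proves (b).

For $k=3$, put $Q=\sum_i\bar Y_i^2$. Every monomial of $QG^2$ or $Q^2$ involves at most three coordinates. Expanding shows that both have expectation at most $K+v^2=O(1)$. Hence
\begin{align*}
K&=\sum_i\E[\bar Y_i^3G]\le2\E[Q|G|]\\
&\le2uv+2(\E[QG^2])^{1/2}(b\,\E Q^2)^{1/4}=o(1),
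\end{align*}
where we split according to $B$ and used Cauchy--Schwarz twice. Since $G^2\le nQ$, we obtain $\E G^4\le n(v^2+o(1))$. Now \eqref{eq:pz} gives $nb\ge1-o(1)$.

\emph{Step 4: $k=2$.}
Here $b=O(n^{-2})$, so $u=o(n^{-1/2})$. Put $U_\pm=\sum_iY_i^\pm$ and $m_\pm=\E U_\pm$, so that $m_++m_-=\kappa$. We claim that
\[
\sum_i(Y_i^+)^2\le U_+\,(U_-+m_+-m_-+u+2\cdot\one_B).
\]
Outside $B$, bound the left side by $U_+^2$ and use \eqref{eq:u}. On $B$, bound it by $U_+$ and note that the bracket is at least $1$.

Pairwise independence and $Y_i^+Y_i^-=0$ give $\E[U_+U_-]\le m_+m_-$. Also $\E U_+^2\le\kappa+\kappa^2$, so $\E[U_+;B]=o(1)$. Taking expectations in the claim yields $\sum_i\E(Y_i^+)^2\le m_+^2+o(1)$. The negative parts are handled in the same way. Thus $v\le\kappa^2+o(1)$.

Finally, $H=\sum_i\sgn X_i$ satisfies $|H|\le n$, $\E H^2=n$ and $\E[HG]=\sum_i\E|Y_i|=\kappa$. Splitting according to $B$ gives
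\[
\kappa\le u\sqrt n+n\sqrt{bv},
\]
so $n^2b\ge1-o(1)$.

For both $k=2$ and $k=3$, \eqref{eq:b} now gives $\liminf n^{4-k}\beta\ge1-17\kappa$. Let $\kappa\downarrow0$.
\end{proof}

The second lemma is a Kolmogorov--Rogozin inequality under bounded independence. It is proved in Appendix~\ref{app:large}.

\begin{lemma}[Large $k$]\label{lem:large}
There is an absolute constant $c_1$ such that, for $4\le k\le n$ and all $s\in\R$,
\[
\Pr\Big(|S-s|\le\frac{\sqrt{n/k}}{4\pi h}\Big)\le\frac{c_1}{\sqrt k}.
\]
\end{lemma}

\begin{proof}[Proof of the lower bounds]
For bounded $L$, Lemma~\ref{lem:tail} with $t=n^{1/4}$ gives
\[
\E L(S)-C^*\ge(\Gamma-o(1))\Pr(|S|>t)-o(n^{-2}).
\]
Lemma~\ref{lem:small} then gives the lower bounds in \eqref{eq:k2}--\eqref{eq:k4}. Covering $[-t_0,t_0]$ by $O(1)$ intervals from Lemma~\ref{lem:large} shows that $1-C_{n,k}=O(k^{-1/2})$ in \eqref{eq:allk}; for $k<4$ this is trivial. For $k\ge4$, Lemma~\ref{lem:small}(b) also gives $\E|S|^p=\Omega(n^{p/2})$.

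It remains to treat $L_p$ with $p\ge1$ under pairwise independence. We may assume $\E|S|<\infty$. Choose $\tau$ with $\sum_j\Pr(|Z_j|>\tau)\le1/2$. Conditioning on $Z_i$ shows that $\E|S|\ge\frac12\E(|Z_i|-n\tau)^+$, so each $Z_i$ is integrable.

Let $X_i$ be $Z_i$ minus a median, and let $\bar H=\frac1n\sum_i\sgn X_i$. Then $|\bar H|\le1$ and $\E\bar H^2=1/n$. Since each $X_i$ is $\varepsilon$-DP,
\begin{equation}\label{eq:sign}
\E[\bar HS]=\frac1n\sum_i\E|X_i|\ge C^*(L_1)>0 .
\end{equation}
For $1<p\le2$, the conjugate exponent $p'$ is at least $2$, so $\|\bar H\|_{p'}\le n^{-1/p'}$. H\"older's inequality gives $\E|S|^p\ge C^*(L_1)^p\,n^{p-1}$. For $p>2$, apply Jensen's inequality to the bound for $p=2$.

For $p=1$ and $t=n^{1/4}$, \eqref{eq:sign} gives $\E[|S|;|S|>t]\ge C^*-t/\sqrt n$. By Lemma~\ref{lem:tail},
\[
\E|S|-C^*\ge\Big(1-\frac{C^*}t\Big)\Big(C^*-\frac t{\sqrt n}\Big)-o(1),
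\]
and the right side tends to $C^*$.
\end{proof}

\subsection{Achievability}

We use one layer of noise for privacy and a second to steer the sum. The second layer sees only a noisy version of the sum of the first, so it need not be private itself.

\begin{definition}
A \emph{$k$-absorber} is a measurable family $(\nu_d)_{|d|\le1/2}$ of $k$-wise independent laws on $\R^n$ whose one-dimensional marginals do not depend on $d$. Its \emph{failure probability} is $\beta(d)=\Pr_{U\sim\nu_d}(\sum_iU_i\ne d)$.
\end{definition}

\begin{lemma}[Steering the sum]\label{lem:steer}
Let $W$ be $k$-wise independent and $\delta$-DP, let $N$ be an independent real $\varepsilon_0$-DP variable, and let $M>0$. Put
\[
D=\frac{N-\sum_iW_i}{M},\qquad d=D\,\one\{|D|\le1/2\}.
\]
Given $(W,N)$, draw $U\sim\nu_d$ from a $k$-absorber. Then $Z=W+MU$ is $k$-wise independent and $(\varepsilon_0+\delta)$-DP. If $|D|\le1/2$ and $\sum_iU_i=d$, then $S=N$.
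\end{lemma}

\begin{proof}
Given $(W,N)$, any $k$ coordinates of $U$ have a fixed product law. Hence any $k$ of the pairs $(W_i,U_i)$ are independent. Replacing $(W,N)$ by $(W+t\mathbf e_i,N+t)$ leaves $D$ unchanged and shifts $Z$ by $t\mathbf e_i$. For $|t|\le\Delta$, this replacement changes probabilities by a factor of at most $e^{\delta+\varepsilon_0}$. The last assertion is immediate.
\end{proof}

\begin{lemma}[Absorbers]\label{lem:abs}
\leavevmode
\begin{enumerate}
\item[(a)] For $k<n$, there is a $k$-absorber with $\beta$ continuous and $1-\beta(0)=\Omega(k^{-1/2})$.
\item[(b)] For large $n$, there is a $3$-absorber with $|U_i|\le1$ and $\sup_d\beta(d)=O(1/n)$.
\item[(c)] For large $n$, there is a $3$-absorber with $\sup_d\beta(d)\le1/n+O(n^{-2})$.
\item[(d)] For large $n$, there is a $2$-absorber with $\beta(d)\le(1+o(1))n^{-2}+O(|d|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
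Coordinates that are not mentioned are zero.

(a) Let $V_1,\dots,V_k$ be independent and uniform on $[-\frac12,\frac12)$. Choose $V_{k+1}$ in this interval so that $\sum_iV_i\equiv d\pmod 1$. Any $k$ of these variables are independent and uniform. The sum equals $d$ with probability $\Pr(|V_1+\dots+V_k-d|\le\frac12)$. At $d=0$ this is $\Omega(k^{-1/2})$, because $V_1+\dots+V_k$ is symmetric and unimodal with variance $k/12$.

(b) Take $V$ from (a) with $k=3$. The carry $b=d-\sum_iV_i$ is an integer with $|b|\le2$. We cancel it with an exchangeable vector $B\in\{\pm\frac12\}^m$, where $m=2\lfloor n/2\rfloor$. The law of $B$ is determined by that of its sum $A$, an integer in $[-m/2,m/2]$. The first three moments of $A$ determine $\E B_1$, $\E B_1B_2$ and $\E B_1B_2B_3$. Thus $B$ is three-wise independent with fair coordinates whenever
\begin{equation}\label{eq:mom}
\E A=0,\qquad\E A^2=m/4,\qquad\E A^3=0 .
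\end{equation}

Put $R=\lfloor m/100\rfloor$ and seek $A=b+RJ$ with $J\in\{0,\pm1,\pm2\}$. Condition \eqref{eq:mom} prescribes the first three moments of $J$:
\[
\mu_1=-\frac bR,\quad\mu_2=\frac{m/4+b^2}{R^2},\quad\mu_3=-\frac{3bm/4+b^3}{R^3}.
\]
For $m\ge6000$ we have $|\mu_1|,|\mu_3|\le\mu_2/10$ and $\mu_2\le1$. The values
\begin{align*}
\Pr(J=\pm1)&=\frac{\mu_2}{10}\pm\frac{4\mu_1-\mu_3}{6},\\
\Pr(J=\pm2)&=\frac{\mu_2}{10}\pm\frac{\mu_3-\mu_1}{12}
\end{align*}
are therefore nonnegative, and they give the required moments. Put the remaining mass at $J=0$. Then $\Pr(J\ne0)=O(1/n)$.

Given $V$, the vector $B$ is three-wise independent with fixed marginals. So $U=V+B$ is a $3$-absorber, and its sum is $d+RJ$.

(c) Continue from (b). Given $(V,B)$, draw a second exchangeable vector $B'\in\{\pm\frac12\}^m$. If $J\ne0$, use the law above with $b$ replaced by $-J$. If $J=0$, let its sum be $0$ with probability $1-1/m$ and $\pm m/2$ with probability $1/(2m)$ each. Both choices satisfy \eqref{eq:mom}, so $U=V+B+RB'$ is a $3$-absorber. It fails only if $\sum_iB_i'\ne-J$, which has probability at most $1/m+O(n^{-2})$.

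(d) Let $V_1,V_2$ be independent and uniform on $[0,1)$, and let $V_3$ be the fractional part of $d-V_1-V_2$. Give the first three users the pairwise independent values $V_1-1,V_2,V_3$. Outside an event of probability $O(|d|)$, their sum is $d+I_0$, where $I_0=\one\{V_1+V_2>1\}$ is a fair bit.

We now repeatedly exchange the error for a larger but rarer one. Suppose it equals $wI$, where $w$ is a constant and $I$ is a bit of mean $\alpha$. Take positive integers $m,\ell,R$ with
\begin{equation}\label{eq:step}
\alpha(R-1)=\ell(1-\ell/m),\qquad\ell-1+R\le m .
\end{equation}
Let $I'$ be $I$ times a fresh Bernoulli$(1/R)$ variable. Among $m$ new users, mark a uniformly random subset of size
\[
A=\ell-I+RI'.
\]
Given all earlier choices, $A$ has mean $\ell$. Each mark is therefore Bernoulli$(\ell/m)$ and independent of those choices. The variance of $A$ is $\alpha(R-1)$, which is the binomial variance by \eqref{eq:step}. Hence the marks are also pairwise independent. Give each new user $w$ times its centered mark. The error becomes $wRI'$, and $I'$ has mean $\alpha/R$.

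Let $r$ be the largest even integer with $(r+1)^2\le n$. Starting from $w=1$ and $I=I_0$, apply this step three times, with $(m,\ell,R)$ equal to
\[
(r-2,\tfrac r2-1,\tfrac r2),\qquad(r,1,r),\qquad(r^2,1,r^2).
\]
The successive values of $\alpha$ are $1/2$, $1/r$, $1/r^2$ and $1/r^4$, and \eqref{eq:step} holds each time. We use $3+(r-2)+r+r^2=(r+1)^2$ users. The failure probability is at most $r^{-4}+O(|d|)$, and $r^{-4}=(1+o(1))n^{-2}$.
\end{proof}

For bounded losses, $M$ can be arbitrarily large. Growing losses require a small $M$, and hence a first layer whose sum is already small. We construct one in Appendix~\ref{app:lap}.

\begin{lemma}[A private layer with a small sum]\label{lem:lap}
For every $\delta>0$ and $n\ge3$, there is a three-wise independent $\delta$-DP vector $W$ with identical Laplace marginals whose sum $T$ satisfies $\E|T|=O(\log n)$ and, for $1<p\le2$, $\E|T|^p=O(n^{p-1})$.
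\end{lemma}

\begin{proof}[Proof of achievability]
Take $N$ and $\varepsilon_0$ from (F), and put $\delta=\varepsilon-\varepsilon_0$.

Let $L$ be bounded. Apply Lemma~\ref{lem:steer} with independent $W_i\sim\mathrm{Laplace}(\Delta/\delta)$ and an absorber satisfying $\beta(d)\le\beta_0+o(1)$ as $d\to0$. The cost is at most
\[
\E\big[L(N)+(\sup L-L(N))\beta(d)\big]+\Pr(|D|>\tfrac12)\sup L.
\]
With $n$ fixed, let $M\to\infty$, so that $D\to0$ almost surely. Then let $\eta\downarrow0$ in (F). We obtain
\[
C_{n,k}(L)\le C^*+\beta_0\Gamma .
\]
Parts (d), (c) and (a) of Lemma~\ref{lem:abs} now complete \eqref{eq:k2}, \eqref{eq:k3} and, for $k<n$, \eqref{eq:allk}. For $k=n$, use independent Laplace noise. Its sum is symmetric and unimodal with variance $O(n)$, so it lies in $[-t_0,t_0]$ with probability $\Omega(n^{-1/2})$.

For Theorem~\ref{thm:power}, independent Laplace noise gives all the bounds $O(n^{p/2})$. Lemma~\ref{lem:lap}, used with privacy parameter $\varepsilon$, gives the upper bounds in (b) and (c).

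For (a), apply Lemma~\ref{lem:steer} with $W$ from Lemma~\ref{lem:lap}, the absorber of Lemma~\ref{lem:abs}(b), and $M=n^{1-p}$. We have $L(x)=O(1+|x|^p)$. Given $(W,N)$, the absorber fails with probability $O(1/n)$, and $|S|\le|T|+Mn$ always. Failure thus contributes
\[
O\big(n^{-1}(1+\E|T|^p+(Mn)^p)\big)=O\big(n^{-(1-p)^2}\big)
\]
to the cost. On success, $S=N$ if $|D|\le1/2$, and $S=T$ otherwise. In the latter case, either $|T|\le|N|$ and $|N|>M/4$, or $|T|>M/4$. This case therefore contributes at most
\[
\E[L(N);|N|>M/4]+O(M^{p-1}\E|T|)=o(1).
\]
Hence $\limsup_nC_{n,3}(L)\le\E L(N)\le C^*+\eta$. Since $\eta$ is arbitrary and $C^*\le C_{n,2}\le C_{n,3}$, part (a) follows.
\end{proof}

\section{Conclusion}

For bounded losses, and for $|x|^p$ with $p<1$, the central cost can be approached by additive local noise in which no three users see any dependence. Four-wise independence rules this out, and for every power loss it brings back the order of cost of fully independent noise.

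Two quantities remain undetermined. For absolute error and $k\in\{2,3\}$, our bounds are $2C^*-o(1)$ and $O(\log n)$; we do not know whether the cost stays bounded. For $k=4$, we have not found the best constant in \eqref{eq:k4}. As in \cite{pacz}, the joint noise is assumed to be available before the reports are sent, and we have not considered how the users would generate it.

\appendices

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Let $f\le h$ be the density of $S$, and put
\[
g(x)=\min\big(f(x),\,h\,e^{-\varepsilon(|x|-t/2)/\Delta}\big).
\]
Both functions in the minimum change by a factor of at most $e^\varepsilon$, almost everywhere, under each shift of size at most $\Delta$. The same is true of $g$. After normalization it is an $\varepsilon$-DP density, so $\int(L-C^*)g\ge0$.

Take $t$ so large that $L(t/2)\ge C^*$. The function $f-g$ is nonnegative and vanishes on $[-t/2,t/2]$. Hence
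\begin{align*}
\int(L-C^*)f&\ge\int_{|x|>t}(L-C^*)(f-g)\\
&\ge\int_{|x|>t}(L-C^*)f-\int_{|x|>t}Lg .
\end{align*}
By the growth assumption on $L$, the last integral is at most $e^{-\varepsilon t/(2\Delta)+o(t)}$, uniformly in $f$.
\end{proof}

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}

We use Esseen's inequality \cite{esseen}: there is an absolute $c$ such that every real variable $S$ and every $\xi_0>0$ satisfy
\begin{equation}\label{eq:esseen}
\sup_s\Pr(|S-s|\le1/\xi_0)\le\frac c{\xi_0}\int_{-\xi_0}^{\xi_0}|\E e^{\ii\xi S}|\,d\xi .
\end{equation}
Step 2 below is a version of the product estimate of \cite{gkm}, whose proof we include for completeness.

\begin{proof}
\emph{Step 1: the frequency range.}
Let $\varphi_j$ be the characteristic function of $Z_j$, and let $Z_j'$ be an independent copy of $Z_j$. Put
\begin{align*}
V(\xi)&=\sum_j\big(1-|\varphi_j(\xi)|^2\big)\\
&=\frac12\sum_j\E\big|1-e^{\ii\xi(Z_j-Z_j')}\big|^2 .
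\end{align*}
The function $\sqrt V$ is even, continuous and subadditive. Plancherel's identity gives $\int|\varphi_j|^2\le2\pi h$, so $V(\xi_1)\ge n/2$ for some $\xi_1\in[0,2\pi h]$. With $m=\lfloor\sqrt{n/k}\rfloor$, subadditivity gives $V(\xi_1/m)\ge k/2$.

Let $d=2\lfloor k/4\rfloor$, and let $\kappa\le1/2$ be a small absolute constant chosen below. The first $\xi_0>0$ with $V(\xi_0)=\kappa d$ satisfies $\xi_0\le4\pi h\sqrt{k/n}$.

\emph{Step 2: comparison with a product.}
Fix $|\xi|\le\xi_0$. The set $I=\{j:|\varphi_j(\xi)|<1/2\}$ has at most $d$ elements. For $j\notin I$, put $\zeta_j=e^{\ii\xi Z_j}/\varphi_j(\xi)-1$. Then
\[
\E\zeta_j=0,\quad|\zeta_j|\le3,\quad\sum_{j\notin I}\E|\zeta_j|^2\le4\kappa d .
\]
Let $\sigma_l$ be the $l$th elementary symmetric polynomial in the $\zeta_j$. We have $e^{\ii\xi S}=F\sum_{l\ge0}\sigma_l$, where
\[
F=\prod_{j\in I}e^{\ii\xi Z_j}\prod_{j\notin I}\varphi_j(\xi),\qquad|F|\le1 .
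\]
Each term of $F\sum_{l<d}\sigma_l$ involves fewer than $2d\le k$ coordinates. This truncation therefore has mean $\prod_{j=1}^n\varphi_j(\xi)$.

Put $P=|\sum\zeta_j|$, $Q=\sum|\zeta_j|^2$ and $H=P^2/d^2+Q/d$. For complex $z$,
\[
\Big|\prod_{j\notin I}(1+z\zeta_j)\Big|\le\exp\big(|z|P+|z|^2Q/2\big).
\]
Cauchy's estimate on $|z|=H^{-1/2}$ gives $|\sigma_l|\le e^{3d/2}H^{l/2}$; the case $H=0$ is trivial. It follows that
\begin{equation}\label{eq:trunc}
\Big|e^{\ii\xi S}-F\sum_{l<d}\sigma_l\Big|\le3e^{3d/2}(4H)^{d/2}.
\end{equation}
Indeed, if $H\le1/4$, sum the bounds over $l\ge d$. Otherwise, sum them over $l<d$ and use $|e^{\ii\xi S}|=1$.

Each monomial of $H^{d/2}$ involves at most $d$ coordinates, so its mean may be computed under full independence. In that case, for each $\lambda\ge1$ there is $c_\lambda$ with
\[
\E e^{\lambda P}\le4e^{c_\lambda\kappa d},\qquad\E e^{\lambda Q}\le e^{c_\lambda\kappa d}.
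\]
These follow from $e^x\le1+x+O(x^2)$ on bounded intervals. For the first, bound $P$ by twice the largest of $\pm\mathrm{Re}\sum\zeta_j$ and $\pm\mathrm{Im}\sum\zeta_j$. Using $x^a\le(a/\lambda)^ae^{\lambda x}$, we get
\[
\E H^{d/2}\le5(2/\lambda)^{d/2}e^{c_\lambda\kappa d}.
\]
Choose $\lambda=3200$, and then $\kappa$ with $e^{c_\lambda\kappa}\le2$. Now $\E H^{d/2}\le5\cdot20^{-d}$, and \eqref{eq:trunc} yields
\begin{equation}\label{eq:cf}
|\E e^{\ii\xi S}|\le e^{-V(\xi)/2}+15\cdot2^{-d}.
\end{equation}

\emph{Step 3: level sets.}
For $u>0$, let $T_u=\{|\xi|\le\xi_0:V(\xi)\le u\}$. For each integer $0\le l\le\frac13\sqrt{\kappa d/u}$, choose $a_l\in[0,\xi_0]$ with $\sqrt{V(a_l)}=3l\sqrt u$. On $T_u+a_l$, the function $\sqrt V$ is within $\sqrt u$ of $3l\sqrt u$. These translates are therefore disjoint. They lie in $[-\xi_0,2\xi_0]$, so $|T_u|\le9\xi_0\sqrt{u/(\kappa d)}$. Consequently
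\[
\int_{-\xi_0}^{\xi_0}e^{-V/2}=\frac12\int_0^\infty e^{-u/2}|T_u|\,du=O(\xi_0/\sqrt k),
\]
with an absolute implied constant. Combining this with \eqref{eq:esseen}, \eqref{eq:cf} and the bound on $\xi_0$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:lap}}\label{app:lap}

We split Laplace noise into independent digits and reweight each digit position so that its sum over the users is usually small.

A standard exponential variable has independent binary digits, and the digit of weight $2^j$ equals $1$ with probability $1/(1+e^{2^j})$ \cite{marsaglia}. Subtracting two independent copies writes a standard Laplace variable as $\sum_{j\in\mathbb Z}2^jX_j$. Here the $X_j\in\{-1,0,1\}$ are independent and symmetric, and
\[
\pi_j:=\Pr(X_j\ne0)\le2e^{-2^j}.
\]

\begin{proof}
We may assume $\delta\le1$. Start with an independent digit sequence $(X_{ij})_j$ for each user $i$.

\emph{Step 1: reweighting one position.}
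Let $\Psi$ be the convolution of $(\sin(x/4)/(x/4))^4$ with $e^{-|x|}$. It is even and positive, $\log\Psi$ is $1$-Lipschitz, and $\Psi(x)=O((1+|x|)^{-4})$. Both factors have nonnegative Fourier transforms, and the first transform is supported on $[-1,1]$. Thus
\[
\Psi(x)=\int_{-1}^1e^{\ii\xi x}\omega(\xi)\,d\xi,\qquad\omega\ge0 .
\]
For $0<\theta\le1$ and integers $r\ge0$, define $y=\tanh\theta$ and the positive numbers
\begin{align*}
u_r&=\int_{-1}^1\cos^r(\theta\xi)\,\omega(\xi)\,d\xi,\\
w_r&=\int_{-1}^1\sin^2(\theta\xi)\cos^{r-2}(\theta\xi)\,\omega(\xi)\,d\xi .
\end{align*}
At a given position, let $r$ be the number of nonzero digits and $A$ their sum. Multiply the law of these $n$ digits by
\begin{equation}\label{eq:rho}
\rho_\theta=\frac{y^2\,\Psi(\theta A)+w_r\cosh(\theta A)/\cosh^r\theta}{y^2u_r+w_r}.
\end{equation}

Condition on which digits are nonzero. Under the original law these digits are independent fair signs. For two distinct such signs $X,X'$,
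\begin{align*}
\E\Psi(\theta A)&=u_r,&\E[XX'\Psi(\theta A)]&=-w_r,\\
\E\frac{\cosh\theta A}{\cosh^r\theta}&=1,&\E\Big[XX'\frac{\cosh\theta A}{\cosh^r\theta}\Big]&=y^2 .
\end{align*}
So, conditionally, $\E\rho_\theta=1$ and $\E[XX'\rho_\theta]=0$. Odd products of signs have mean zero by symmetry. The set of nonzero digits thus keeps its law, and given that set, the signs are fair and three-wise independent. Hence the reweighting preserves the joint law of any three users' digits.

Changing one digit changes $r$ by at most $1$ and $A$ by at most $2$. Each of $u_r$, $w_r$ and $\cosh^r\theta$ then changes by a factor of at most $e^\theta$, since $\cos\theta\ge e^{-\theta}$. Each of $\Psi(\theta A)$ and $\cosh\theta A$ changes by a factor of at most $e^{2\theta}$. So $\rho_\theta$ changes by a factor of at most $e^{5\theta}$.

\emph{Step 2: moments at one position.}
We claim that, after reweighting, for $r\ge1$ and $1\le p\le2$,
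\begin{equation}\label{eq:layer}
\E[|A|^p\mid r]=O\big(\theta^{-p}+r^{p-1}\theta^{p-2}\big),
\end{equation}
uniformly in $\theta$. We have $\E[A^2\mid r]=r$, which settles the case $r\le\theta^{-2}$.

Suppose $r>\theta^{-2}$, and regard \eqref{eq:rho} as a mixture of two laws, one for each term of the numerator. A sum of $r$ independent signs has atoms of size $O(r^{-1/2})$, and it lies in $[-1/\theta,1/\theta]$ with probability $\Omega(1/(\theta\sqrt r))$. Thus $u_r=\Omega(1/(\theta\sqrt r))$. The second moment of $A$ under the first law is then
\[
O\Big(\theta\sum_{a\in\mathbb Z}a^2\Psi(\theta a)\Big)=O(\theta^{-2}).
\]
This second moment also equals $r-r(r-1)w_r/u_r$, so $w_r/u_r\le1/(r-1)$. The second law therefore has mixture weight $O(1/(r\theta^2))$. By H\"older's inequality, it contributes $O((r\theta^2)^{p/2-1}r^{p/2})$ to the $p$th moment. This proves \eqref{eq:layer}.

\emph{Step 3: combining positions.}
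Let $J$ be the least integer with $2^J\ge2\ln n$. Independently reweight each position $-n\le j\le J$, using
\[
\theta_j=\frac{\delta}{120}\big(2^{-|j|/2}+2^{-|j-J|/2}\big).
\]
Then $5\sum_j\theta_j\le\delta/2$. Set
\[
W_i=\frac{2\Delta}{\delta}\sum_j2^jX_{ij}.
\]
By Step 1, $W$ is three-wise independent with $\mathrm{Laplace}(2\Delta/\delta)$ marginals.

Replacing one user's entire digit sequence changes $\prod_j\rho_{\theta_j}$ by a factor of at most $e^{\delta/2}$. The density of $W$ relative to the independent Laplace law is the conditional mean of this product given $W$, computed under the original law. Under that law the users remain independent given $W$. So the relative density also changes by a factor of at most $e^{\delta/2}$ when one coordinate changes. The independent Laplace law is $(\delta/2)$-DP, and hence $W$ is $\delta$-DP.

Let $A_j=\sum_iX_{ij}$. Averaging \eqref{eq:layer} over $r$, whose mean is $n\pi_j$, gives
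\[
\|A_j\|_p=O\big(\theta_j^{-1}(1+(n\pi_j)^{1-1/p})\big).
\]
The second term in $\theta_j$ ensures that $\sum_{j=-n}^J2^j/\theta_j=O(2^J)=O(\log n)$. For $p>1$, the first term ensures that $\sum_{j=-n}^J2^j\pi_j^{1-1/p}/\theta_j=O(1)$. The positions that were not reweighted contribute a centered sum of variance
\[
O\Big(n\sum_{j<-n\text{ or }j>J}4^j\pi_j\Big)=O(1).
\]
Minkowski's inequality now gives $\|T\|_1=O(\log n)$ and, for $1<p\le2$, $\|T\|_p=O(n^{1-1/p})$.
\end{proof}

\end{document}
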